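# Logistic regression with Lipschitz peer effects: the optimal polynomial-time rate from one sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate individual and peer effects from a single sample of the model $\Pr[y]\propto\exp(\sum_i(\theta^\top x_i)y_i+\beta f(y))$, where $f$ is an arbitrary Lipschitz function on $\{\pm1\}^n$. Daskalakis, Dikkala and Panageas treated polynomials of constant degree and left this case open. We show that it is governed by the *substitutability* $s$ of $f$, the spectral norm of the entrywise negative part of its discrete Hessian. Whenever some estimator, of any running time, recovers $\beta$ at rate $n^{-1/2}$, contrastive divergence recovers $(\theta,\beta)\in\mathbb R^{d+1}$ at rate $\sqrt{(1+s)d/n}$ in polynomial time. Slower rates transfer in the same way, up to a logarithm. No assumption is made on degree, group size or mixing. Conversely, if injective one-way functions exist, then for every polynomially large $s$ no efficient estimator beats $\sqrt{sd/n}$, on instances where maximum likelihood achieves $\sqrt{d/n}$. Thus complementary peer effects of any order can be estimated efficiently, while general Lipschitz peer effects admit no efficient consistent estimator.

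## 1 Introduction

A town votes once, and we see the ballots. How much of the outcome is due to who the voters are, and how much to their pull on one another? A standard model for this question gives each of $n$ individuals a feature vector $x_i\in\mathbb R^d$ and draws their choices $y\in\{\pm1\}^n$ from

$$\mu_{(\theta,\beta)}(y)=\frac1{Z_{\theta,\beta}}\exp\Big(\sum_i(\theta^\top x_i)y_i+\beta f(y)\Big).\tag{1}$$

The function $f$ is known and describes the social interaction. The task is to estimate $(\theta,\beta)$ from one draw. The obstacle is that $Z_{\theta,\beta}$, and with it the likelihood, is intractable.

Daskalakis, Dikkala and Panageas [DDP20] proved that maximum pseudolikelihood has error $O(\sqrt{d/n})$ when $f$ is a polynomial of constant degree with bounded weight at each vertex and enough weight overall. They asked what happens when $f$ is only Lipschitz. This is the natural scope of the model, since it says only that the pressure on each individual is bounded. It includes majority and quorum effects in large groups, such as $\sum_e|\sum_{i\in e}y_i|$ over disjoint groups $e$, as well as quotas and interactions that depend on connectivity. We answer the question with matching upper and lower bounds.

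Let $f_{ij}(y)$ be the discrete mixed derivative of $f$. The choices of $i$ and $j$ are complements at $y$ if $f_{ij}(y)\ge0$, and substitutes otherwise. Define the **substitutability** of $f$ as

$$s(f)=\max_y\|W(y)\|_2,\qquad W_{ij}(y)=\max\{0,-f_{ij}(y)\}.$$

**Theorem 1.1 (Informal).** *Let $f$ be Lipschitz with $s(f)\le s$, given by an evaluation oracle. Suppose that for this $f$ and these features some estimator, of any running time, recovers $\beta$ within $\epsilon\ge n^{-1/2}$, uniformly over an enlarged parameter set. Then a polynomial-time algorithm recovers $(\theta,\beta)$ from one sample within*

$$O\big(\sqrt{(1+s)d}\;\epsilon\,\ln(en\epsilon^2)\big).$$

*For $\epsilon=O(n^{-1/2})$ this is $O(\sqrt{(1+s)d/n})$.*

**Theorem 1.2 (Informal).** *Assume injective one-way functions exist, and let $n^{\Omega(1)}\le s\le n/(4d)$. There are explicit Lipschitz functions with $s(f)\le s$ for which $\epsilon=O(n^{-1/2})$ and maximum likelihood has error $O(\sqrt{d/n})$, but every polynomial-time estimator has error $\Omega(\sqrt{sd/n})$.*

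**Discussion of Main Results.** Among instances with $\epsilon=O(n^{-1/2})$, the theorems give the following worst-case rates.

| Interaction $f$ | $s(f)$ | Polynomial-time rate |
|---|---|---|
| Complements (supermodular), of any degree | $0$ | $\sqrt{d/n}$, as in ordinary logistic regression |
| Arbitrary functions of groups of size $m\ge n^{\Omega(1)}$ | at most $m-1$ | $\Theta(\sqrt{md/n})$ |
| General Lipschitz | at most $n-1$ | no consistent estimator, even for $d=1$ |

The first row contains all Lipschitz sums of convex functions of group totals, with any sizes and overlaps. It also contains the random-cluster model with $q\ge1$ on any graph, where $f$ counts components. The second row says that for efficient estimators the effective sample size can drop from the number of individuals to the number of groups.

A change of estimator is necessary. Already for majority effects in disjoint groups, pseudolikelihood can have error of order $n^{-1/3}$ where our algorithm has error $O(n^{-1/2})$ (Proposition A.1).

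**Techniques.** Our algorithm is a version of Hinton's contrastive divergence [Hin02]. It starts a short Glauber chain at the observed sample, using a candidate parameter, and corrects the parameter by the drift of the sufficient statistics.

An entropy calculation shows that if a wrong candidate produces little drift, then some distribution $\nu$ is both close to the truth and almost stationary for the candidate. The main step rules this out. We first prove that the residuals $y_i-\mathbb E[y_i\mid y_{-i}]$ are jointly sub-Gaussian with variance proxy $O(1+s)$. Complementarity costs nothing here, because it makes the residuals negatively dependent. We then reveal the spins in random order and show that $\nu$ must be close to an ordinary logistic regression. In that case no estimator could have detected the peer effect.

For the lower bound we build a thermometer with an encrypted scale. A sample reveals the key to one reading. The temperature is determined by the slope between readings, which stays hidden.

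### 1.1 More Related Work

Single-sample estimation on general networks begins with Chatterjee [Cha07a] and continues in [BM18, GM20, DDP19, DDDK21, KDD+21, MNH+21] for pairwise interactions. Higher-order models are treated in [DDP20, MSB22, MB26, MSW26]. These works use pseudolikelihood, take $f$ to be a polynomial, and bound its coefficients. The role of the distance from product measures in identifiability appears in [BM18, GM20, KDD+21].

Rates for contrastive divergence are proved in [JWJW18, GHG24], with many independent samples and spectral-gap conditions. Its use on a single network is studied in [Fel14]. Our entropy calculation adapts Holley's free-energy method [Hol71]. Our concentration proof is a one-sided form of Chatterjee's argument [Cha07b]. Revealing a random set of spins is the pinning idea used, for example, in [RT12].

Recovering parameters from sufficient statistics alone is hard [Mon15, BGS14], but those results do not apply to an algorithm that sees the sample. Risteski and Vuong [RV26] embed signature schemes in Ising models to prove hardness of learning to sample. Combining codes with cryptography to separate efficient from unrestricted learning goes back at least to [DGR99].

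## 2 Preliminaries

We write $D$ for Kullback–Leibler divergence and $\mathrm{Bh}(P,Q)=-\ln\sum_y\sqrt{P(y)Q(y)}$ for Bhattacharyya distance. The divergence between two $\pm1$ variables with means $u,v$ is $\mathrm{kl}(u,v)$. We use the standard inequalities

$$2\,\mathrm{Bh}(P,Q)\le D(\nu\|P)+D(\nu\|Q)\quad\text{for every }\nu,\tag{2}$$

$$\mathrm{kl}(u,v)\ge\tfrac12(u-v)^2,\qquad \mathrm{kl}(\tanh a,\tanh b)\le\tfrac12(a-b)^2.\tag{3}$$

If $P_t$ is a one-parameter exponential family whose statistic has variance $\mathcal I(t)$, Taylor's formula for the log-partition function gives

$$\mathrm{Bh}(P_a,P_b)=\tfrac12\int_a^b\min(t-a,b-t)\,\mathcal I(t)\,dt.\tag{4}$$

Constants $C,c>0$ may change from line to line. They depend only on the bounds $M,B$ below.

### 2.1 The Model and Inference

For a function $g$ on the cube let $g_i(y)=\frac12[g(y_{-i},1)-g(y_{-i},-1)]$, which does not depend on $y_i$. Set $f_{ij}=(f_i)_j=f_{ji}$, so that $f_{ii}=0$.

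Let $X$ have rows $x_i^\top$. Put $\eta=(\theta,\beta)$ and $T(y)=(X^\top y,f(y))$. Then $\mu_\eta\propto e^{\langle\eta,T\rangle}$ and $T_i(y)=(x_i,f_i(y))$. Under $\mu_\eta$,

$$\mathbb E[y_i\mid y_{-i}]=\tanh H_i^\eta(y),\qquad H_i^\eta=\langle\eta,T_i\rangle=x_i^\top\theta+\beta f_i .$$

We observe one sample from $\mu_0=\mu_{\eta_0}$, where $\eta_0=(\theta_0,\beta_0)$. The true local field is $H_i=H_i^{\eta_0}$, and the residual is $r_i=y_i-\tanh H_i$.

### 2.2 Assumptions

**Assumption 2.1 (Lipschitz interaction).** $|f_i(y)|\le1$ for all $i,y$. A number $s$ with $s(f)\le s\le n-1$ is known.

Suppose $f$ is a sum of $L_e$-Lipschitz functions of groups $e$ of size at most $m$, with $\sum_{e\ni i}L_e\le1$. Then $\sum_j|f_{ij}|\le m-1$, so $s=m-1$ is valid. This includes the polynomials of [DDP20].

**Assumption 2.2 (Parameters and features).** $X^\top X=nI_d$. The known closed convex set $\Theta\subset\mathbb R^d$ admits efficient projection, and $\|X\theta\|_\infty\le M$ on $\Theta$. The true parameter lies in $\Theta\times[0,B]$.

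The first condition is a choice of basis. We search in $\mathbb B=\Theta\times[-B,B]$. The algorithm is symmetric under $(f,\beta)\mapsto(-f,-\beta)$, so negative $\beta_0$ is also covered when $s\ge s(-f)$. The two assumptions give

$$\sum_i\langle w,T_i(y)\rangle^2\le2n\|w\|^2\quad\text{for all }w,y.\tag{5}$$

**Assumption 2.3 (Peer effects are detectable).** For a known $\kappa\in(0,1]$ and every $\theta$ with $\|\theta-\theta_0\|\le2\beta_0$,

$$\mathrm{Bh}(\mu_0,\mu_{(\theta,0)})\ge\kappa n\beta_0^2-1.$$

Here $\kappa$ may depend on $n$. The next lemma, proved in Appendix A, shows that the assumption holds whenever estimation is possible at all. Let $\mathbb B^+=\{\theta:\operatorname{dist}(\theta,\Theta)\le2B\}\times[0,B]$.

**Lemma 2.1.** *Let $\epsilon\ge n^{-1/2}$. Suppose some estimator satisfies $\Pr_\eta[|\tilde\beta-\beta|\le\epsilon]\ge0.9$ for all $\eta\in\mathbb B^+$. Then Assumption 2.3 holds at every $\eta_0\in\Theta\times[0,B]$, with $\kappa=1/(200n\epsilon^2)$.*

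### 2.3 Contrastive Divergence: Drift and Entropy

A Glauber step with parameter $\eta$ picks a uniform node $i$ and resamples its spin with mean $\tanh H_i^\eta$. Set $N=n/(1+s)\ge1$. Start at $y$, and before each step stop with probability $1/(N+1)$. Let $Y$ be the final state. The **drift** is

$$V(\eta;y)=\frac1N\big(T(y)-\mathbb E[T(Y)\mid y]\big).$$

For a distribution $\nu$ on the cube, let $\hat y_i^\nu=\mathbb E_\nu[y_i\mid y_{-i}]$ and define

$$I_\eta(\nu)=\sum_i\mathbb E_\nu\,\mathrm{kl}(\hat y_i^\nu,\tanh H_i^\eta),\qquad \mathcal J_\eta(\nu)=\frac{I_\eta(\nu)+(1+s)D(\nu\|\mu_0)}n .$$

So $\mathcal J_\eta(\nu)$ is small when $\nu$ is close to $\mu_0$ and has nearly the conditional laws of $\mu_\eta$. The following lemma lets the parameter of the chain depend on the sample.

**Lemma 2.2 (Drift and entropy).** *Let $\eta\in\mathbb B$ and let $A$ be a nonempty set of configurations. For each $y\in A$ let $\|\eta(y)-\eta\|\le\zeta$. Put $\bar V=\mathbb E_{\mu_0}[V(\eta(y);y)\mid A]$. There is a distribution $\nu$ such that*

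$$\mathcal J_\eta(\nu)\le\frac1N\ln\frac1{\mu_0(A)}+\langle\eta_0-\eta,\bar V\rangle+\zeta^2,\qquad\|\bar V\|\le2\sqrt{\mathcal J_\eta(\nu)}+2\zeta .$$

*Proof.* Draw $y$ from $\nu_0=\mu_0(\cdot\mid A)$ and run the chain with parameter $\eta(y)$. Let $\nu$ be the law of $Y$. Let $\nu^i$ be the law after one further update at node $i$. The number of steps is geometric, so

$$(N+1)\nu=\nu_0+\frac Nn\sum_i\nu^i.\tag{6}$$

The laws $\nu^i$ and $\nu$ agree off coordinate $i$. By the chain rule and convexity of $\mathrm{kl}$,

$$D(\nu^i\|\mu_\eta)\le D(\nu\|\mu_\eta)-\mathbb E_\nu\mathrm{kl}(\hat y^\nu_i,\tanh H^\eta_i)+\mathbb E\,\mathrm{kl}\big(\tanh H_i^{\eta(y)}(Y),\tanh H_i^\eta(Y)\big).$$

By (3) and (5), the last terms sum to at most $n\zeta^2$. Convexity of $D$ applied to (6) now gives

$$\tfrac NnI_\eta(\nu)+D(\nu\|\mu_\eta)\le D(\nu_0\|\mu_\eta)+N\zeta^2.$$

For every law $P$ we have $D(P\|\mu_\eta)=D(P\|\mu_0)+\langle\eta_0-\eta,\mathbb E_PT\rangle+\text{const}$. Substitute this on both sides and divide by $N$. Since $D(\nu_0\|\mu_0)=\ln(1/\mu_0(A))$, the first claim follows.

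Equation (6) also gives

$$\bar V=\frac1n\sum_i(\mathbb E_\nu T-\mathbb E_{\nu^i}T)=\frac1n\sum_i\mathbb E\Big[T_i(Y)\big(\hat y_i^\nu(Y)-\tanh H_i^{\eta(y)}(Y)\big)\Big].$$

Add and subtract $\tanh H_i^\eta(Y)$. Cauchy–Schwarz, (3) and (5) give $\|\bar V\|\le2\sqrt{I_\eta(\nu)/n}+2\zeta$. ∎

To apply the lemma we establish:

- **(I)** concentration of the residuals under $\mu_0$ (Section 3.1);
- **(II)** a lower bound on $\mathcal J_\eta(\nu)$, quadratic in $\|\eta-\eta_0\|$ and valid for every $\nu$ (Section 3.2).

## 3 Contrastive Divergence: Concentration and Curvature

**Theorem 3.1 (Main upper bound).** *Under Assumptions 2.1–2.3, for every $p\in(0,1)$, the algorithm of Appendix B outputs $\hat\eta$ such that, with probability at least $1-p$,*

$$\|\hat\eta-\eta_0\|\le C\ln(e/\kappa)\sqrt{\frac{(1+s)(d+\ln(e/p))}{\kappa n}}.$$

*The expected number of arithmetic operations, projections and evaluations of $f$ is polynomial in $n$, $1/\kappa$ and $\ln(1/p)$. For constant $\kappa$ there are $O(\ln n)$ iterations.*

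Theorem 1.1 follows from this and Lemma 2.1. Throughout the section, set

$$\rho=\sqrt{(d+\ln(e/p))/N},\qquad w_0=\cosh^{-2}(M+B).$$

### 3.1 Concentration Results for the Residuals (I)

The field $H_i$ takes values in the interval $U_i=x_i^\top\theta_0+[-\beta_0,\beta_0]$. Call functions $\psi_i:U_i\to[-1,1]$ *admissible* if each is 1-Lipschitz.

**Lemma 3.1 (Sub-Gaussian residuals).** *For admissible $\psi_i$, every $S\subseteq[n]$, every value of $y_{S^c}$ and every $a\in\mathbb R^S$,*

$$\mathbb E_{\mu_0}\Big[\exp\Big(\sum_{i\in S}a_i\psi_i(H_i)r_i\Big)\,\Big|\,y_{S^c}\Big]\le e^{C(1+s)\|a\|^2}.$$

*Proof.* All expectations are conditional on $y_{S^c}$, and $a$ is extended by zero outside $S$. Let $\omega_i=1+\lambda\psi_i$ with $\lambda\in\{0,w_0/4\}$, so that $\omega_i\in[3/4,5/4]$. For either value of $y_i$, the derivative of

$$t\mapsto\omega_i(t)(y_i-\tanh t)$$

lies almost everywhere in $[-\frac74,\frac{w_0}2-\frac{3w_0}4]$. So this map is nonincreasing and 2-Lipschitz on $U_i$.

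First let $a\ge0$, and put $Q=\sum_ia_i\omega_i(H_i)r_i$. Fix $i\in S$ and $y_{-i}$. Let $Q^\pm$ be the values of $Q$ at $y_i=\pm1$, and let $p^\pm$ be the conditional probabilities of these two values of $y_i$.

Raising $y_i$ changes $H_j$ by $2\beta_0f_{ij}$. For $j\ne i$, the $j$-th term of $Q$ can therefore increase only if $f_{ij}<0$. Hence

$$Q^+-Q^-\le b_i:=3a_i+4B\sum_jW_{ij}(y)a_j.$$

The quantity $b_i$ is nonnegative and does not depend on $y_i$. The residual $r_i$ equals $2p^-$ or $-2p^+$. Since the logarithmic mean is at most the arithmetic mean, for every $t\neq0$,

$$\frac1t\mathbb E[r_ie^{tQ}\mid y_{-i}]=2p^+p^-\frac{e^{tQ^+}-e^{tQ^-}}t\le b_i\,p^+p^-(e^{tQ^+}+e^{tQ^-})\le b_i\,\mathbb E[e^{tQ}\mid y_{-i}].$$

Let $\phi(t)=\mathbb Ee^{tQ}$. Multiply by $a_i\omega_i(H_i)$, take expectations and sum over $i$:

$$\frac{\phi'(t)}t\le\frac54\mathbb E\Big[\sum_ia_ib_i\,e^{tQ}\Big]\le\frac54(3+4Bs)\|a\|^2\phi(t).$$

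Integrating gives $\ln\phi(t)\le C(1+s)\|a\|^2t^2$ for both signs of $t$.

For general $a$, write $a=a^+-a^-$ and $\psi_i=\frac4{w_0}[(1+\frac{w_0}4\psi_i)-1]$. The sum in the lemma is then a signed sum of four variables of the form $Q$. Hölder's inequality finishes the proof. ∎

**Corollary 3.1.** *For admissible $\psi_i$, every distribution $\nu$ and every $S$,*

$$\sum_{i\in S}\mathbb E_\nu\Big[\big(\mathbb E_\nu[\psi_i(H_i)r_i\mid y_{S^c}]\big)^2\Big]\le C(1+s)D(\nu\|\mu_0).$$

*Proof.* Fix $y_{S^c}$, and let $v\in\mathbb R^S$ be the vector of conditional means. The variational formula for $D$ and Lemma 3.1 give

$$\langle a,v\rangle\le D\big(\nu(\cdot\mid y_{S^c})\,\|\,\mu_0(\cdot\mid y_{S^c})\big)+C(1+s)\|a\|^2.$$

Optimize over $a$, average over $y_{S^c}$ and use the chain rule. ∎

The algorithm starts from ordinary logistic regression. Let $\theta^{\rm init}\in\Theta$ be within distance $\rho$ of the maximizer over $\Theta$ of $\sum_i[y_ix_i^\top\theta-\ln\cosh(x_i^\top\theta)]$.

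**Corollary 3.2.** *There is a constant $L\ge2$ such that, with probability at least $1-p/4$,*

$$\|(\theta^{\rm init},0)-\eta_0\|\le\tfrac L2(\beta_0+\rho).$$

*Proof.* The objective is $w_0n$-strongly concave on $\Theta$. Its gradient at $\theta_0$ has norm at most $\|X^\top r\|+n\beta_0$. Apply Lemma 3.1 with $\psi_i=1$ along each direction in a $1/2$-net of the unit sphere. A union bound gives $\|X^\top r\|\le Cn\rho$ with probability at least $1-p/4$. ∎

### 3.2 Curvature from Detectability (II)

The next lemma replaces strong concavity of the pseudolikelihood. Its proof follows the line through $\eta_0$ and $\eta$ to the point $(\theta^*,0)$ where the peer effect vanishes.

**Lemma 3.2 (Curvature).** *There is a constant $c\in(0,1]$ such that the following holds with $\alpha=c\kappa/\ln(e/\kappa)$. Suppose $\kappa n\beta_0^2\ge2$, $\eta\in\mathbb B$ and $\delta:=\|\eta-\eta_0\|\le L\beta_0$. Then $\mathcal J_\eta(\nu)\ge\alpha\delta^2$ for every $\nu$.*

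*Proof.* Assume $\delta>0$ and write $\mathcal J_\eta(\nu)=\varepsilon\delta^2$. We may assume that $\varepsilon$ is below a small constant. Put $\varepsilon'=\varepsilon\ln(e/\varepsilon)$, with $\varepsilon'=0$ if $\varepsilon=0$.

Draw $y\sim\nu$ and, independently, a uniform ordering of the nodes. For a vector $Z(y)\in\mathbb R^n$, let $\bar Z_i$ be the conditional expectation of $Z_i$ given the ordering and the spins that precede $i$. Use the norm $\|Z\|_*^2=\frac1n\sum_i\mathbb EZ_i^2$. Jensen's inequality gives $\|\bar Z\|_*\le\|Z\|_*$.

*Step 1: the residuals are nearly unpredictable.* Define

$$\Delta_i=H_i-H_i^\eta,\qquad e_i=\hat y_i^\nu-\tanh H_i^\eta,\qquad w_i=\int_0^1\cosh^{-2}(H_i-t\Delta_i)\,dt\in[w_0,1].$$

Then

$$\mathbb E_\nu[r_i\mid y_{-i}]=e_i-w_i\Delta_i.\tag{7}$$

By (3) and (5), $\|e\|_*^2\le2\varepsilon\delta^2$ and $\|\Delta\|_*^2\le2\delta^2$.

Let $Z_i=\psi_i(H_i)r_i$ with admissible $\psi_i$. Let $i_k$ be the $k$-th node from the end of the ordering. We bound $\mathbb E\bar Z_{i_k}^2$ in two ways.

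- The node $i_k$ is uniform on $[n]$. So (7) and Jensen's inequality give the bound $\|e-w\Delta\|_*^2\le8\delta^2$.
- Given the set $S$ of the last $k$ nodes, $i_k$ is uniform on $S$, and the preceding spins are $y_{S^c}$. So Corollary 3.1 gives the bound $C\varepsilon n\delta^2/k$.

Averaging over $k$,

$$\big\|\overline{\psi(H)r}\big\|_*^2\le\frac{C\delta^2}n\sum_{k=1}^n\min\Big(1,\frac{\varepsilon n}k\Big)\le C\varepsilon'\delta^2.\tag{8}$$

*Step 2: removing the weights.* We have $f_i=(H_i-x_i^\top\theta_0)/\beta_0$. So $\Delta_i$ is a fixed affine function of $H_i$, with slope

$$q=(\beta_0-\beta)/\beta_0,\qquad|q|\le L.$$

Hence $w_i$ is a fixed $C$-Lipschitz function from $U_i$ to $[w_0,1]$, evaluated at $H_i$. If $\varphi_i$ is admissible, then so is $c\varphi_i/w_i$. Apply (8) to these functions, and use (7) with the bound on $\|e\|_*$. This gives

$$\big\|\overline{\varphi(H)\Delta}\big\|_*^2\le C\varepsilon'\delta^2\quad\text{for all admissible }\varphi_i.\tag{9}$$

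*Step 3: finding a model without peer effects.* Take $\varphi_i=1$ in (9). Since $\bar\Delta_i=x_i^\top(\theta_0-\theta)+(\beta_0-\beta)\bar f_i$ and $X^\top X=nI$,

$$\|\theta_0-\theta\|\le|\beta_0-\beta|+C\sqrt{\varepsilon'}\,\delta\le|\beta_0-\beta|+\delta/4.$$

It follows that $\|\theta_0-\theta\|\le2|\beta_0-\beta|$ and $|q|\ge\delta/(3\beta_0)$. Define

$$\theta^*=\theta_0-(\theta_0-\theta)/q,\qquad h_i^*=x_i^\top\theta^*.$$

Then $\|\theta^*-\theta_0\|\le2\beta_0$ and $\Delta_i=q(H_i-h_i^*)$.

Apply (9) with $\varphi_i=1$, and again with

$$\varphi_i(t)=\frac{\tanh t-\tanh h_i^*}{t-h_i^*}=\int_0^1\cosh^{-2}\big(h_i^*+u(t-h_i^*)\big)\,du.$$

These functions are admissible however large $|h_i^*|$ is. Dividing by $q^2$, we obtain

$$\|\bar H-h^*\|_*^2+\big\|\overline{\tanh H}-\tanh h^*\big\|_*^2\le C\varepsilon'\beta_0^2.$$

Now $y_i=r_i+\tanh H_i$ and $\delta\le L\beta_0$. So (8) with $\psi_i=1$ also gives $\|\bar y-\tanh h^*\|_*^2\le C\varepsilon'\beta_0^2$.

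*Step 4: using detectability.* For $u\in[-1,1]$, $|a|\le M+B$ and any real $b$,

$$\begin{aligned}\mathrm{kl}(u,\tanh b)&=\mathrm{kl}(u,\tanh a)+(u-\tanh a)(a-b)+\mathrm{kl}(\tanh a,\tanh b)\\&\le C(u-\tanh b)^2+C(a-b)^2.\end{aligned}$$

The inequality uses (3) and the chi-squared bound $\mathrm{kl}(u,\tanh a)\le(u-\tanh a)^2/w_0$. Apply it with $u=\bar y_i$, $a=\bar H_i$ and $b=h_i^*$. The chain rule along the random ordering gives

$$D(\nu\|\mu_{(\theta^*,0)})=\sum_i\mathbb E\,\mathrm{kl}(\bar y_i,\tanh h_i^*)\le C\varepsilon'n\beta_0^2.$$

Also $D(\nu\|\mu_0)\le\varepsilon L^2n\beta_0^2$. By Assumption 2.3 and (2),

$$\kappa n\beta_0^2\le2(\kappa n\beta_0^2-1)\le2\,\mathrm{Bh}(\mu_0,\mu_{(\theta^*,0)})\le C\varepsilon'n\beta_0^2.$$

Thus $\varepsilon\ln(e/\varepsilon)\ge\kappa/C$, which implies $\varepsilon\ge c\kappa/\ln(e/\kappa)$. ∎

**Putting it all together.** For a sufficiently large constant $K$, set

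$$\rho_*=K\rho\sqrt{\ln(e/\alpha)/\alpha}.$$

**Lemma 3.3 (The drift points toward the truth).** *With probability at least $1-p/2$ over $y\sim\mu_0$, the following hold for all $\eta\in\mathbb B$ simultaneously. Here $\delta=\|\eta-\eta_0\|$ and $V=V(\eta;y)$.*

*(a) $\|V\|\le48\max(\delta,\rho)$.*

*(b) $\langle\eta_0-\eta,V\rangle\ge-\frac\alpha2\max(\delta,\rho_*)^2$.*

*(c) If $\rho_*\le\delta\le L\beta_0$, then $\langle\eta_0-\eta,V\rangle\ge\frac\alpha8\delta^2$.*

*Proof.* For (a), fix $R=2^k\rho$ with $k\ge0$. Fix $w$ in a $1/2$-net of the unit sphere, of size at most $5^{d+1}$. Let $A$ be the set of $y$ for which some $\eta(y)$ within $R$ of $\eta_0$ has $\langle w,V(\eta(y);y)\rangle>12R$. If $A$ is nonempty, Lemma 2.2 with center $\eta_0$ and $\zeta=R$ gives

$$12R<2\sqrt{N^{-1}\ln(1/\mu_0(A))}+4R.$$

So $\mu_0(A)\le\exp(-16\cdot4^k(d+\ln(e/p)))$. These probabilities sum, over $w$ and $k$, to at most $p/4$. Outside these events, $\|V\|\le24R$ whenever $\delta\le R$. This proves (a).

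For (b) and (c), fix $R=2^k\rho_*$ and $\zeta=\alpha R/400$. Consider the sets

$$\{\eta\in\mathbb B:\delta\le2R\},\qquad\{\eta\in\mathbb B:R\le\delta\le\min(2R,L\beta_0)\}.$$

Choose a $\zeta$-net inside each. Together the nets have at most $2(2000/\alpha)^{d+1}$ points. For a net point $\eta'$, put $\mathcal J^*=\inf_\nu\mathcal J_{\eta'}(\nu)\ge0$. Let $A$ be the event that some $\eta$ within $\zeta$ of $\eta'$ has

$$\langle\eta_0-\eta',V(\eta;y)\rangle<\mathcal J^*-\alpha R^2/4.$$

Lemma 2.2 gives $\mu_0(A)\le e^{-N(\alpha R^2/4-\zeta^2)}\le e^{-N\alpha R^2/8}$. We have $N\alpha R^2=4^kK^2(d+\ln(e/p))\ln(e/\alpha)$. So for large $K$ the sum over all net points and all $k$ is at most $p/4$.

Outside these events, (a) shows that every $\eta\in\mathbb B$ with $\delta\le2R$ and $\|\eta-\eta'\|\le\zeta$ satisfies

$$\langle\eta_0-\eta,V\rangle\ge\mathcal J^*-\alpha R^2/4-96R\zeta\ge\mathcal J^*-\alpha R^2/2.$$

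Choose $k$ so that $R\le\max(\delta,\rho_*)\le2R$. The first net gives (b).

For (c) use the second net. Here $\beta_0\ge\rho_*/L$. Since $n\rho^2\ge1$ and $\alpha\le\kappa$, we get $\kappa n\beta_0^2\ge K^2/L^2\ge2$. Lemma 3.2 therefore gives $\mathcal J^*\ge\alpha R^2$, and (c) follows. ∎

*Proof of Theorem 3.1.* The conclusions of Corollary 3.2 and Lemma 3.3 hold together with probability at least $1-3p/4$. Given them, Lemma B.1 shows that the algorithm has error $O(\rho_*)$, except with probability $p/4$. Finally, $\rho_*\le C\rho\ln(e/\kappa)/\sqrt\kappa$. ∎

## 4 A Matching Computational Lower Bound

We assume that there is an injective one-way function secure against polynomial-size circuits. An *efficient estimator* is a polynomial-size randomized circuit that receives a circuit for $f$ and one sample.

**Theorem 4.1 (Main lower bound).** *There are absolute constants $B,c,\kappa>0$ with the following property. Let $m\ge n^{\Omega(1)}$ and $d\ge1$, with $4md$ dividing $n$. For large $n$ there are $X,\Theta$ satisfying Assumption 2.2 with $M=1$, and a distribution on polynomial-size circuits for functions $f$, such that:*

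*(i) Every such $f$ is a sum of functions of disjoint groups of size $2m$. It satisfies Assumption 2.1 with $s=m$, and Assumption 2.3 on all of $\Theta\times[0,B]$.*

*(ii) For every such $f$, some estimator recovers $\beta$ within $O(n^{-1/2})$ on all of $\mathbb R^d\times[0,B]$. Maximum likelihood over $\Theta\times[0,B]$ has error $O(\sqrt{d/n})$ whenever $\beta_0\ge B/2$. Both hold with probability $0.99$.*

*(iii) For every efficient estimator and all large $n$, there is $\eta_0\in\Theta\times[B/2,B]$ at which $\|\hat\theta-\theta_0\|\ge c\sqrt{md/n}$ with probability at least $1/3$. There is also such an $\eta_0$ at which $|\hat\beta-\beta_0|\ge c\sqrt{m/n}$ with probability at least $1/3$.*

Taking $d=1$ and $m=n/4$ rules out efficient consistent estimation for general Lipschitz $f$.

### 4.1 The Construction

We use two standard tools.

- **Commitments** [Gol01, §4.4.1]. For security parameter $q$, there is an efficiently computable injective map $\mathrm{Com}(v,\mathrm{key})$ with keys of length $2q|v|$. With uniform keys, commitments to any two strings of the same polynomial length are computationally indistinguishable. We take $q=\lceil m^{1/3}\rceil$.
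- **Codes** [Jus72]. For some constant $\tau\in(0,1/8]$ and all large $m$, there is a binary code of length $m$ and constant rate with efficient encoding and efficient decoding from $2t$ errors, where $t=\lfloor\tau m\rfloor$.

Fix a constant $A$ with $At>26m$, and set $B=2A$. Divide the nodes into $k=n/(2m)$ groups, which are constructed independently. A group consists of a *lock* $u\in\{\pm1\}^m$ and a *thermometer* $z\in\{\pm1\}^m$. Let $j$ be the number of $+1$'s in $z$.

Draw secrets $a,\lambda$ independently from the density $\varpi(x)=2\sin^2(\pi x)\mathbf 1_{[1,2]}(x)$. For integers $-m\le\ell\le2m$, define

$$E_\ell=m(20+a)+\lambda\ell\in[19m,26m].$$

Let $\tilde E_\ell$ be $E_\ell$ rounded down to a multiple of $2^{-q}$. Publish $\mathrm{Com}(\tilde E_\ell,\mathrm{key}_\ell)$ for every $\ell$, with independent keys. Let $c_\ell$ be the codeword of the message $(\ell,\mathrm{key}_\ell)$, which has $O(m^{2/3})$ bits. Set

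$$g(u,z)=\max\Big\{j,\ \max_\ell\big[\tilde E_\ell-A|\ell-j|-A(\operatorname{dist}(u,c_\ell)-t)_+\big]\Big\},$$

where $\operatorname{dist}$ is Hamming distance. Let $f$ be the sum of $g/A$ over the groups.

The $\ell$-th bracket is negative unless $\operatorname{dist}(u,c_\ell)\le2t$. So $g$ can be evaluated from the public commitments: decode $u$, and check whether the decoded key opens the indicated commitment. (In the cited scheme, the key reveals the committed value efficiently.) Injectivity ensures that only the words $c_\ell$ pass this check. This procedure is the circuit given to the estimator.

One flip changes $g$ by at most $A$. Hence $|f_i|,|f_{ij}|\le1/2$ and $s(f)\le m$.

Half of the groups, called *null groups*, have zero features. Split the others equally into $d$ classes. Thermometer nodes in class $l$ have as feature vector $2\sqrt d$ times the $l$-th basis vector, and all lock nodes have zero features. Then $X^\top X=nI$. Take $\Theta=\{\theta:\|\theta\|_\infty\le1/(2\sqrt d)\}$.

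Under (1) the groups are independent, and each has law proportional to

$$\exp(2hj+bg),\qquad b=\beta/A\in[0,2].$$

Here $h=2\sqrt d\,\theta_l\in[-1,1]$ in class $l$, and $h=0$ in a null group.

We use the following coordinates. For an integer $|r|\le m$ and a set $\xi\subseteq[m]$ with $|\xi|\le2t$, let $(z,r,\xi)$ denote the configuration whose lock is $c_{j+r}$ flipped on $\xi$. This map is injective; call its image $\Omega$. Then

$$g=\max\{j,\ \tilde E_{j+r}-A|r|-A(|\xi|-t)_+\}\ \text{ on }\Omega,\qquad g=j\ \text{ off }\Omega.\tag{10}$$

### 4.2 What the Sample Reveals

Let $b\in[1,2]$. Define the *ideal law* on $\Omega$ by drawing three independent variables:

- $z$, with independent spins of log-odds $\omega=2h+b\lambda$;
- $r$, with weights $e^{b\lambda r-bA|r|}$;
- $\xi$, with weights $e^{-bA(|\xi|-t)_+}$.

Compare each weight with the weight at $r=0$ or at $|\xi|=t$. For integers $x\ge0$ this gives

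$$\Pr[|r|=x]\le2e^{-x},\qquad\Pr[|\xi|=t+x]\le(m/t)^xe^{-Ax}\le e^{-x}.\tag{11}$$

**Lemma 4.1.** *For $|h|\le1$ and $b\in[1,2]$, the law of a group is within total variation distance $O(2^{-q})$ of the ideal law.*

*Proof.* The ideal law is proportional to

$$w'=\mathbf 1_\Omega\exp\big(2hj+b[E_{j+r}-A|r|-A(|\xi|-t)_+]\big).$$

By (10), the true weight $w=e^{2hj+bg}$ satisfies $|w-w'|\le e^{4m}+2^{1-q}w'$. There are $4^m$ configurations. The configuration with $j=r=0$ and $\xi=\emptyset$ alone has $w'\ge e^{21m}$. So $\sum|w-w'|=O(2^{-q})\sum w'$. ∎

In the *ideal experiment*, we draw $a,\lambda$ and then $(z,r,\xi)$ from the ideal law. We reveal

$$O=(\omega,z,r,\xi,v),\qquad v=a+\lambda(j+r)/m.$$

This determines the single reading $E_{j+r}=m(20+v)$. Let $P_{h,b}$ be the density of $O$.

**Lemma 4.2 (A group carries bounded information).** *For parameters in $[-1,1]\times[1,2]$,*

$$\big\|\sqrt{P_{h,b}}-\sqrt{P_{h',b'}}\big\|_2\le C(|h-h'|+|b-b'|).$$

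*Proof.* Put $\lambda=(\omega-2h)/b$ and $a=v-\lambda(j+r)/m$. A change of variables gives

$$P_{h,b}(O)=\frac1b\,\varpi(\lambda)\,\varpi(a)\cdot\frac{e^{\omega j}}{(1+e^\omega)^m}\cdot\frac{e^{(\omega-2h)r-bA|r|}}{Z_1(\omega-2h,b)}\cdot\frac{e^{-bA(|\xi|-t)_+}}{Z_2(b)},$$

where $Z_1,Z_2$ are normalizing constants. The factor for the $m$ thermometer spins does not depend on $(h,b)$.

At fixed $O$, the derivatives of $\lambda$ and $a$ in $(h,b)$ are bounded on the support. By (11), so are the derivatives of $\ln Z_1$ and $\ln Z_2$. The score therefore has norm at most

$$C\big(1+|\varpi'/\varpi|(\lambda)+|\varpi'/\varpi|(a)+|r|+(|\xi|-t)_+\big).$$

Its second moment is bounded, by (11) and $\int(\varpi')^2/\varpi=4\pi^2$. Since $\sqrt\varpi$ is Lipschitz on $\mathbb R$, the function $\sqrt{P_{h,b}(O)}$ is absolutely continuous along segments in $(h,b)$. Integrate its derivative along the segment and apply Minkowski's inequality. ∎

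**Putting it all together.**

*Proof of Theorem 4.1.* Assumption 2.3 and part (ii) are verified in Appendix A. We prove (iii).

Fix $\eta_0\in\Theta\times[B/2,B]$ and an efficient test of the pair (circuit, sample). First replace the law of every group by its ideal law. By Lemma 4.1, the acceptance probability changes by $O(k2^{-q})=o(1)$.

Now $(z,r,\xi)$ is independent of the keys, and the sample uses only $\mathrm{key}_{j+r}$ in each group. Replace every other commitment by a commitment to the zero string. This also changes the acceptance probability by $o(1)$. Otherwise we could fix the secrets, the variables $(z,r,\xi)$ and the keys in use, by averaging. A hybrid argument over the $O(n)$ remaining commitments would then contradict their indistinguishability, since $q=n^{\Omega(1)}$.

The resulting input can be generated from the observations $O$ of the $k$ groups and fresh keys, without knowing $\eta_0$. So every efficient estimator induces an estimator in the ideal experiment. Each efficiently testable error event has the same probability for both, up to $o(1)$. The error events below are efficiently testable once $\eta_0$ is hardwired. It remains to bound their probabilities in the ideal experiment.

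Squared Hellinger distance is subadditive over independent groups, and total variation is at most $\|\sqrt P-\sqrt Q\|_2$. By Lemma 4.2, two values of $b$ at distance $c/\sqrt k$ give total variation at most $0.1$. At one of them, any estimator errs by at least $c/(2\sqrt k)$ with probability at least $0.45$. Since $k=n/(2m)$, this proves the bound for $\beta$.

For $\theta$ we use Assouad's argument. Fix $b$, and draw the $d$ class fields uniformly from $\{0,\sigma\}^d$, where $\sigma=c\sqrt{d/k}$. Changing one field affects $k/(2d)$ groups, so it moves the law by at most $0.1$ in total variation.

Round each estimated field to the nearer of $0$ and $\sigma$. Each rounded field is wrong with probability at least $0.45$. Hence at least $d/10$ are wrong with probability at least $0.35/0.9>0.38$. This probability bound also holds for some fixed choice of the fields. On that event,

$$\|\hat\theta-\theta_0\|^2\ge\frac d{10}\cdot\frac{(\sigma/2)^2}{4d}=\frac{c^2d}{160k}=\Omega(md/n).\qquad∎$$

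## 5 Conclusion

For Lipschitz peer effects, the worst-case cost of polynomial running time is the factor $\sqrt{1+s}$, at least when $s$ is polynomially large. Some questions remain.

- Can the logarithm in Theorem 3.1 be removed when $\kappa\to0$? Can the algorithm adapt to unknown $s$ and $\kappa$?
- The lower bound uses cryptographic functions and a large constant $B$. Does it persist at high temperature, or for functions of group totals?
- What replaces Lemma 3.2 when several interaction functions have separate unknown coefficients?

## A Missing Proofs

*Proof of Lemma 2.1.* The claim is trivial if $\beta_0<6\epsilon$. Otherwise, take $\theta$ with $\|\theta-\theta_0\|\le2\beta_0$. The segment from $(\theta,0)$ to $\eta_0$ lies in $\mathbb B^+$. Indexed by its last coordinate $t\in[0,\beta_0]$, it is a one-parameter exponential family $P_t$.

The event $\{|\tilde\beta-t|\le\epsilon\}$ has probability at least $0.9$ under $P_t$ and at most $0.1$ under $P_{t+3\epsilon}$. By Cauchy–Schwarz,

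$$\mathrm{Bh}(P_t,P_{t+3\epsilon})\ge-\ln(2\sqrt{0.1})>3/8.$$

By (4), $\int_t^{t+3\epsilon}\mathcal I\ge1/(2\epsilon)$. The interval $[\beta_0/4,3\beta_0/4]$ contains at least $\beta_0/(12\epsilon)$ disjoint intervals of length $3\epsilon$. Applying (4) again,

$$\mathrm{Bh}(P_0,P_{\beta_0})\ge\frac12\cdot\frac{\beta_0}4\cdot\frac{\beta_0}{12\epsilon}\cdot\frac1{2\epsilon}=\frac{\beta_0^2}{192\epsilon^2}.\qquad∎$$

The next two proofs use an elementary fact. Suppose an integer variable $j$ has all atoms at most $C/\sqrt m$. Suppose the increments of a function $F$ all have the same sign and size at least $x$. Then $\operatorname{Var}F(j)\ge cx^2m$, because any interval of length $cx\sqrt m$ contains $F(j)$ with probability at most $1/2$.

*Proof of the remaining claims in Theorem 4.1.* Fix a group with $|h|\le1$ and $b\in[0,2]$. Form one cell of configurations for each lock that is farther than $2t$ from every $c_\ell$. Form one cell in $\Omega$ for each pair $(r,\xi)$. In both kinds of cell, $z$ ranges freely.

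The remaining configurations have $g=j$. Their locks make up at most a fraction $(3m+1)e^{-m/8}$ of all locks, since $2t\le m/4$. As $g\ge j$ everywhere, these configurations have total probability $o(1)$.

Within a cell, (10) shows that $g$ is a function of $j$ with increments in $[1/2,5/2]$. Moreover, $e^{bg}$ is within a constant factor of $e^{bj}+\Gamma e^{b\lambda j}$, for some $\Gamma\ge0$ that depends on the cell. So the conditional law of $j$ is within a constant factor of a mixture of two binomials with bounded log-odds. Its atoms are therefore $O(m^{-1/2})$. The fact above and the law of total variance give

$$\operatorname{Var}g\ge cm,\qquad\operatorname{Var}(vg+2wj)\ge cmw^2\quad\text{if }|w|\ge2|v|.\tag{12}$$

The null groups form a one-parameter family with $\mathcal I(\beta)\ge cn$ on $[0,B]$, whatever $\theta$ is. Bhattacharyya distance adds over independent groups, so (4) gives Assumption 2.3.

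Let $\tilde\beta$ maximize the likelihood of the null groups on $[0,B]$. By concavity, $\tilde\beta\ge\beta+x$ implies that $\beta+x$ has at least the likelihood of $\beta$. Markov's inequality for the square root of the likelihood ratio, with (4), bounds this probability by $e^{-cnx^2}$. The other tail is the same. This proves the first claim of (ii).

For a direction $(\vartheta,v)\in\mathbb R^{d+1}$, a group in class $l$ contributes $(v/A)g+2wj$ to $\langle(\vartheta,v),T\rangle$, up to an additive constant. Here $w=2\sqrt d\,\vartheta_l$. Pair each such group with a null group. By (12), each pair contributes variance at least $cm(v^2+w^2)$. Summing gives $\operatorname{Cov}_\eta(T)\succeq cnI$ on $\Theta\times[0,B]$.

The log-likelihood is thus $cn$-strongly concave, and its maximizer has error at most $\|T-\mathbb ET\|/(cn)$. For $b\in[1,2]$, Lemma 4.1, (10) and (11) give $\operatorname{Var}j=O(m)$ and $\operatorname{Var}g=O(m)$. Hence $\mathbb E\|T-\mathbb ET\|^2=O(nd)$, and Markov's inequality proves the second claim. ∎

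**Proposition A.1 (Pseudolikelihood is suboptimal).** *Let $m$ be even, and take $\lfloor\sqrt m\rfloor$ disjoint groups of size $m$ with no covariates. Let $f=\sum_e|S_e|$, where $S_e=\sum_{i\in e}y_i$. Theorem 3.1 gives error $O(n^{-1/2})$ for all $\beta_0\in[0,B]$. At $\beta_0=0$ and for large $m$, maximum pseudolikelihood has error $\Omega(n^{-1/3})$ with probability at least $0.4$.*

*Proof.* For $i\in e$ we have $f_i=\operatorname{sign}(S_e-y_i)$. This is nondecreasing in $y$, so $s(f)=0$.

The weight $e^{\beta|S_e|}$ is within a factor 2 of $e^{\beta S_e}+e^{-\beta S_e}$. So $|S_e|$ has atoms $O(m^{-1/2})$ and variance $\Omega(m)$, uniformly on $[0,B]$. By (4), Assumption 2.3 holds with constant $\kappa$.

At $\beta_0=0$, no group is tied with probability tending to $e^{-\sqrt{2/\pi}}>0.45$. On that event $f_i=\operatorname{sign}S_e$, and the pseudolikelihood equation $\sum_if_i(y_i-\tanh(\hat\beta f_i))=0$ becomes

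$$\tanh\hat\beta=\frac1n\sum_e|S_e|.$$

By Chebyshev's inequality, the right side is $(1+o(1))\sqrt{2/(\pi m)}=\Theta(n^{-1/3})$ with probability $1-o(1)$. ∎

## B Projected Contrastive Divergence

Set $\gamma=\alpha/(16\cdot49^2)$, $t_1=\lceil32/(\gamma\alpha)\rceil$ and $\Lambda=(1+e^{50})L$. The constants are not optimized.

**Algorithm.**

1. Compute the logistic regression estimate $\theta^{\rm init}$, and set $\eta^{(0)}=(\theta^{\rm init},0)$.
2. At iteration $t$, average $(T(y)-T(Y))/N$ over independent runs of the chain from $y$ with parameter $\eta^{(t)}$. Call the average $\tilde V_t$. Let $\eta^{(t+1)}$ be the projection of $\eta^{(t)}+\gamma\tilde V_t$ onto $\mathbb B$.
3. If $\|\eta^{(t_1)}-\eta^{(0)}\|\le\Lambda\rho_*$, output $\eta^{(0)}$. Otherwise continue to iteration $t_1\lceil\ln(en)\rceil$ and output the last iterate.

Each run takes $N$ steps in expectation and returns a vector of norm at most $3n$. By Hoeffding's inequality, polynomially many runs per iteration ensure that

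$$\|\tilde V_t-V(\eta^{(t)};y)\|\le\alpha\rho/16\quad\text{for all }t,\tag{13}$$

except with probability $p/4$.

**Lemma B.1.** *If (13) and the conclusions of Corollary 3.2 and Lemma 3.3 hold, the output is within $O(\rho_*)$ of $\eta_0$.*

*Proof.* Let $\delta_t=\|\eta^{(t)}-\eta_0\|$ and $\bar\delta_t=\max(\delta_t,\rho_*)$. Projection does not increase the distance to $\eta_0$, so

$$\delta_{t+1}^2\le\delta_t^2-2\gamma\langle\eta_0-\eta^{(t)},\tilde V_t\rangle+\gamma^2\|\tilde V_t\|^2.$$

We have $\|\tilde V_t\|\le49\bar\delta_t$, so the last term is at most $\gamma\alpha\bar\delta_t^2/16$. Parts (b) and (c) of Lemma 3.3, with (13), give

$$\bar\delta_{t+1}^2\le(1+3\gamma\alpha)\bar\delta_t^2\quad\text{always},\tag{14}$$

$$\delta_{t+1}^2\le(1-\gamma\alpha/16)\delta_t^2\quad\text{if }\rho_*\le\delta_t\le L\beta_0.\tag{15}$$

Suppose first that $\beta_0<\rho_*$. Then $\bar\delta_0\le L\rho_*$, and (14) gives $\delta_{t_1}\le e^{50}L\rho_*$. So the algorithm outputs $\eta^{(0)}$, which has error at most $L\rho_*$.

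Suppose now that $\beta_0\ge\rho_*$. Then $\max(\delta_0,2\rho_*)\le L\beta_0$. We claim that

$$\delta_t\le\max\big(e^{-\gamma\alpha t/32}\delta_0,\ 2\rho_*\big).$$

This follows by induction, using (14) when $\delta_t<\rho_*$ and (15) otherwise.

If the algorithm outputs $\eta^{(0)}$, then $\delta_0\le\Lambda\rho_*+\max(\delta_0/2,2\rho_*)$, so $\delta_0=O(\rho_*)$. Otherwise its error is at most $\max(LB/n,2\rho_*)$. This is $O(\rho_*)$, because $\rho_*\ge n^{-1/2}$. ∎
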